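# One Sign Flip Suffices: A Short Proof of the KL Privacy Bound for Overparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Zhu, Liu, Shokri and Cevher bounded the KL privacy loss of unclipped Langevin diffusion on a linearized ReLU network by an explicit function of width, depth and initialization. We give a short proof of their bound. Negating the incoming weights of one neuron reverses its gate and preserves the norm of its entire parameter gradient. Consequently, each layer adds the reciprocal of its initialization variance to a single ratio of second moments. This replaces the analysis of products of random Jacobians. We also prove the two theorems from which the original bound was derived. In the first we correct a constant, and in the second we close a gap for multi-class networks. Together, these repairs halve the privacy bound.

## 1 Introduction

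Privacy guarantees for noisy training usually rely on gradient clipping, which removes the architecture from the analysis. Ye et al. [1] dispensed with clipping by measuring privacy in KL divergence. Their central result concerns a linearized ReLU network trained on $n$ records for time $T$ at noise level $\sigma$. On any two neighboring datasets, the training trajectories satisfy

$$
\mathrm{KL}(W_{[0:T]}\,\|\,W'_{[0:T]})\le\frac{2BT}{n^2\sigma^2},
\qquad
B:=d\,o\left(\prod_{i=1}^{L-1}\frac{\beta_im_i}{2}\right)\sum_{l=1}^{L}\frac{\beta_L}{\beta_l}.
\tag{1}
$$

Here $d$ and $o$ are the input and output dimensions, $L$ is the depth, and layer $l$ has width $m_l$ and initialization variance $\beta_l$. The constant $B$ eventually decays with depth under LeCun and Xavier initialization, whereas it grows under He and NTK initialization.

In [1], bound (1) is Corollary 4.2. It follows from a formula for the KL divergence (Theorem 3.1) and a bound on the gradient difference (Theorem 4.1). The longest step is the calculation of $B$. It splits the Jacobian by layer, writes each block as a product of gated random matrices, and evaluates telescoping ratios of norms by means of two distributional lemmas. This prompts the question:

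> *Can the dependence of privacy on initialization be derived without expanding the Jacobian?*

It can. For a pre-activation $z$, consider the ratio $\mathbb E\|\nabla z\|^2/\mathbb E z^2$, where the gradient is taken with respect to all the weights.

- A ReLU halves both the numerator and the denominator, by a sign flip.
- The linear map of layer $l$ adds $1/\beta_l$ to the ratio.

These two observations give $B$. Appendices A, B.1 and B.2 contain a complete proof of (1) for every depth, width, variance profile and number of classes.

The original derivation also contains two slips by a factor of two, which cancel in (1). We repair both, as summarized in Table 1. The second repair needs an additional argument, given in Appendix B.3, which the proof of (1) does not use.

**Table 1.** Results of [1] and their counterparts here.

| Statement in [1] | As stated there | Proved here | Appendices |
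|---|---|---|---|
| Corollary 4.2 | $2BT/(n^2\sigma^2)$ | the same bound | A, B.1, B.2 |
| Theorem 3.1 | identity with factor $1/(2\sigma^2)$ | identity with the correct factor $1/(4\sigma^2)$ | A |
| Theorem 4.1, $o=1$ | $4B/n^2$ at each time | $4B/n^2$, uniformly over parameters | B.1, B.2 |
| Theorem 4.1, $o\ge2$ | $4B/n^2$ (the argument gives $8B/n^2$) | $4B/n^2$, uniformly over parameters | B.1–B.3 |

### 1.1 Related Works

***The mean tangent kernel at finite width.*** The expected squared norm of the Jacobian is the mean diagonal neural tangent kernel (NTK), and its value is not new. Hanin and Nica [2] compute it by summing over paths. Littwin, Galanti and Wolf [3] use paths to equate the second moment of each layer's Jacobian with that of the output, and our ratio formula is the sum of these identities over layers. Seleznova and Kutyniok [4] use telescoping products of forward and backward norm ratios. Guillen, Misof and Gerken [5] show that the diagonal mean has no finite-width correction for scale-invariant activations. These works also treat higher-order statistics, which we do not.

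***Forward recursions and symmetry.*** Propagating the NTK forward goes back to Jacot, Gabriel and Hongler [6], who work at infinite width. In the finite-width treatment of Roberts, Yaida and Hanin [7, Section 8.3], the recursion contains a correlation between the NTK and the pre-activations. Halving $\mathbb Ez^2$ by symmetry is the argument of He et al. [8], and [1] uses a distributional form of it from Zhu et al. [9]. Our simplification is to apply this symmetry to a neuron's whole gradient, conditionally on the lower layers. There are then no paths, matrix products or correlation terms to evaluate.

***Relative entropy of diffusions.*** The identity in Theorem 3.1 is classical; see [10, Chapter 7] and [11]. Our proof is a compact arrangement of the standard stopping argument and the textbook derivation of Girsanov's formula for bounded drifts. We claim no new idea for that step.

## 2 Problem and Methodology

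A dataset $\mathcal D$ consists of $n$ records $(x_i,y_i)$, and its empirical risk is $\mathcal L(W;\mathcal D)=\frac1n\sum_i\ell(f_W(x_i);y_i)$. For $o=1$, the labels are $\pm1$ and $\ell(f;y)=\log(1+e^{-yf})$. For $o\ge2$, the labels are one-hot vectors and $\ell(f;y)=-\langle y,\log\operatorname{softmax}(f)\rangle$.

***Fully Connected Neural Networks.*** Put $m_0=d$ and $m_L=o$. With weight matrices $W^{(l)}\in\mathbb R^{m_l\times m_{l-1}}$, the network is

$$
h_0=x,\qquad h_l=\max\{W^{(l)}h_{l-1},0\}\quad(1\le l<L),\qquad f_W(x)=W^{(L)}h_{L-1}.
$$

The entries $z$ of $W^{(l)}h_{l-1}$ are the *pre-activations* of layer $l$. Gradients are computed by the chain rule, with the *gate* $\mathbf 1\{z>0\}$ as the derivative of the ReLU.

***Linearized Network.*** Write $J(x)$ for the Jacobian of $f_W(x)$ with respect to $W$ at the initial parameter $W_0$. The linearized network is $f_{W_0}(x)+J(x)(W-W_0)$, and $\mathcal L^{lin}$ denotes its empirical risk.

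***Langevin Diffusion.*** A training run is any solution on $[0,T]$, possibly weak, of

$$
\mathrm dW_t=-\nabla\mathcal L(W_t;\mathcal D)\,\mathrm dt+\sqrt{2\sigma^2}\,\mathrm d\mathbf B_t .
\tag{2}
$$

For the linearized network, $\mathcal L^{lin}$ takes the place of $\mathcal L$.

***Initialization Distribution.*** The initial weights are independent, and those of layer $l$ have law $\mathcal N(0,\beta_l)$ with $\beta_l>0$.

### 2.1 Objective and conventions

**Definition 2.1.** Datasets $\mathcal D,\mathcal D'$ are *neighboring* if $\mathcal D'$ is obtained from $\mathcal D$ by replacing one record $(x,y)$ with a record $(x',y')$.

**Assumption 2.2 (Bounded data).** Every input satisfies $\|x\|^2\le d$.

Our objective is to bound the KL divergence between the laws of the trajectories $W_{[0:T]}$ and $W'_{[0:T]}$ on arbitrary neighboring datasets.

*Remark 2.3 (Label coding).* Although [1] writes the label set as $\{-1,1\}^o$, its proof uses the loss gradient $\operatorname{softmax}(f)-y$ of one-hot coding. We follow the proof. With $\pm1$ coding of the classes, the gradient would be $(2-o)\operatorname{softmax}(f)-y$, and Theorem 4.1 would be false. For example, take $L=1$, $o=10$, $t=0$ and orthogonal inputs of norm $\sqrt d$. As $\beta_1\to\infty$, the expected squared gradient difference is at least $98d/n^2$ in the limit, while $4B=40d$.

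## 3 KL Privacy for Langevin Diffusion on ReLU Networks

The first step reduces privacy to the gradient difference along one training run.

**Theorem 3.1 (KL divergence between trajectories).** *For both the fully connected network and its linearization,*

$$
\mathrm{KL}(W_{[0:T]}\,\|\,W'_{[0:T]})
=\frac1{4\sigma^2}\int_0^T\mathbb E\,\|\nabla\mathcal L(W_t;\mathcal D)-\nabla\mathcal L(W_t;\mathcal D')\|^2\,\mathrm dt .
$$

***Proof sketch.*** Stop the path when it leaves a large ball. Both stopped laws have explicit densities relative to stopped Brownian motion. The logarithm of their ratio is a centered stochastic integral plus the integrated squared drift difference. Take expectations and enlarge the ball. Appendix A gives the details.

*Remark 3.2 (The constant).* The factor $1/(2\sigma^2)$ in [1] results from using $\sigma$ as the diffusion coefficient in Girsanov's formula, whereas the coefficient in (2) is $\sqrt2\,\sigma$. The expression in [1] is therefore twice the true divergence. It remains valid as an upper bound.

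## 4 KL Privacy Bound for the Linearized Network via a Sign Flip

The second step bounds the gradient difference. We do so for all parameter values at once, so the dynamics play no further role.

**Theorem 4.1 (Uniform gradient difference).** *Under Assumption 2.2, any neighboring datasets satisfy*

$$
\mathbb E\,\sup_W\|\nabla\mathcal L^{lin}(W;\mathcal D)-\nabla\mathcal L^{lin}(W;\mathcal D')\|^2\le\frac{4B}{n^2},
$$

*where the expectation is over the initialization. In particular, the bound holds at $W=W_t$ for every $t\in[0,T]$.*

Substituting this into Theorem 3.1 gives half the right side of (1).

**Corollary 4.2 (KL privacy of the linearized network).** *Under Assumption 2.2, Langevin diffusion on the linearized network satisfies*

$$
\mathrm{KL}(W_{[0:T]}\,\|\,W'_{[0:T]})\le\frac{BT}{n^2\sigma^2}
$$

*for all neighboring datasets.*

The constant $B$ comes from the following lemma.

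**Lemma 4.3 (Each layer adds $1/\beta_l$).** *Fix $x\ne0$. For a pre-activation $z$ of layer $l$ at initialization, put $q_l=\mathbb Ez^2$ and $k_l=\mathbb E\|\nabla z\|^2$. Then*

$$
q_l=\|x\|^2\beta_l\prod_{i<l}\frac{\beta_im_i}{2},
\qquad
\frac{k_l}{q_l}=\sum_{i\le l}\frac1{\beta_i}.
$$

*Consequently, $\mathbb E\|J(x)\|_F^2=B\|x\|^2/d$ for every $x$.*

***Proof sketch.*** The pre-activation is odd in the neuron's incoming weights, while $z^2$ and $\|\nabla z\|^2$ are even. The gate therefore halves both means, which gives the lemma (Appendix B.1). The loss has gradient of norm at most $\sqrt2$ in the network output, and (1) follows at once (Appendix B.2). To reach the constant $4$ in Theorem 4.1 when $o\ge2$, we also use the exchangeability of the classes (Appendix B.3).

*Remark 4.4 (The multi-class constant).* The estimate in [1, Appendix C.2] treats $\|\operatorname{softmax}(f)-y\|$ as at most $1$, but this norm can approach $\sqrt2$. With that correction, the argument there gives $8B/n^2$. Theorem 4.1 shows that the stated constant is nevertheless valid.

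*Remark 4.5 (Other initializations).* The proof of (1) does not use Gaussianity. It applies unchanged to independent weights drawn, in layer $l$, from any symmetric atomless law of variance $\beta_l$. This covers the uniform versions of the usual schemes.

## 5 Conclusion

The dependence of the privacy bound on width, depth and initialization follows from a symmetry of one neuron and a scalar recursion. With a standard stopping argument, this proves the bound of Ye et al. A further argument justifies their multi-class gradient constant and halves the privacy bound. Their utility analysis, which we have not revisited, can use Corollary 4.2 in place of (1).

## A Deferred proof for Section 3

Besides basic stochastic integration, we use two standard facts.

**(F1)** If $\mathbf B$ is a Brownian motion and $u$ is bounded and progressively measurable, then

$$
\mathcal E(u):=\exp\Big(\int_0^Tu\cdot\mathrm d\mathbf B-\frac12\int_0^T\|u\|^2\,\mathrm dt\Big)
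$$

has conditional mean one given the time-zero $\sigma$-field [12, Section 3.5].

**(F2)** If $\sigma$-fields $\mathcal F_k$ increase and generate the whole $\sigma$-field, then $\mathrm{KL}(P|_{\mathcal F_k}\|P'|_{\mathcal F_k})\to\mathrm{KL}(P\|P')$ in $[0,\infty]$ [13, Theorem 21].

*Proof of Theorem 3.1.* Regard $X=W/(\sqrt2\,\sigma)$ as the coordinate process on path space, with laws $P$ and $P'$ for the two datasets. Put

$$
b_t=-\frac{\nabla\mathcal L(W_t;\mathcal D)}{\sqrt2\,\sigma},\qquad
b'_t=-\frac{\nabla\mathcal L(W_t;\mathcal D')}{\sqrt2\,\sigma}.
$$

Under $P$ we have $\mathrm dX=b\,\mathrm dt+\mathrm d\mathbf B$. Let $R$ be the law of standard Brownian motion started from the common law of $X_0$.

Let $\tau=T\wedge\inf\{t:\|X_t\|\ge k\}$, and let $\mathcal F_k$ be generated by the path stopped at $\tau$. For either network, $b_t$ and $b'_t$ are locally bounded Borel functions of $(X_0,X_t)$. They are therefore bounded on $\{t<\tau\}$.

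Set $u_t=b_t\mathbf 1\{t<\tau\}$ and $Y_t=\mathbf B_t+\int_0^tu_s\,\mathrm ds$. For every deterministic step function $v$, adding exponents gives

$$
\mathcal E(-u)\exp\Big(\int_0^Tv\cdot\mathrm dY-\frac12\int_0^T\|v\|^2\,\mathrm dt\Big)=\mathcal E(v-u).
$$

By (F1), the probability measure $\mathcal E(-u)P$ preserves the law of $X_0$. Under this measure and conditionally on $X_0$, the display and (F1) show that $Y$ has the finite-dimensional Laplace transforms of Brownian motion. Since $X=X_0+Y$ up to time $\tau$, the measure agrees with $R$ on $\mathcal F_k$. Thus

$$
\frac{\mathrm dR}{\mathrm dP}\Big|_{\mathcal F_k}=\mathcal E(-u)
=\exp\Big(-\int_0^\tau b\cdot\mathrm dX+\frac12\int_0^\tau\|b\|^2\,\mathrm dt\Big)>0 .
$$

The same formula holds with $P',b'$ in place of $P,b$. The three measures are thus equivalent on $\mathcal F_k$, so the stopped stochastic integrals agree under them. Dividing the densities and substituting $\mathrm dX=b\,\mathrm dt+\mathrm d\mathbf B$ yields

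$$
\log\frac{\mathrm dP}{\mathrm dP'}\Big|_{\mathcal F_k}
=\int_0^\tau(b-b')\cdot\mathrm d\mathbf B+\frac12\int_0^\tau\|b-b'\|^2\,\mathrm dt .
$$

The first integral has a bounded integrand, so its mean under $P$ is zero. On every continuous path, $\tau=T$ for all large $k$. By (F2) and monotone convergence,

$$
\mathrm{KL}(P\|P')=\frac12\,\mathbb E_P\int_0^T\|b-b'\|^2\,\mathrm dt ,
$$

which is the claim. $\square$

## B Deferred proofs for Section 4

### B.1 The gradient norm at initialization

*Proof of Lemma 4.3.* Write a pre-activation as $z=\langle w,h\rangle$, where $w$ is the neuron's weight vector and $h$ is the output of the previous layer. Let $H$ be the Jacobian of $h$ with respect to the lower weights. These are distinct from $w$, so

$$
\|\nabla z\|^2=\|h\|^2+\|H^\top w\|^2 .
\tag{3}
$$

Condition on the lower layers. The map $w\mapsto-w$ preserves the law of $w$, negates $z$, and fixes both $z^2$ and (3). If $h\neq0$, then $z\ne0$ almost surely. If $h=0$, all gates of the previous layer are closed, so $H=0$ and both quantities vanish. In either case, multiplying by $\mathbf 1\{z>0\}$ halves both means.

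A neuron of layer $l+1$ therefore receives $\mathbb E\|h\|^2=m_lq_l/2$ and $\mathbb E\|H\|_F^2=m_lk_l/2$. Averaging over its own weights gives

$$
q_{l+1}=\frac{m_l}{2}\,\beta_{l+1}q_l,\qquad
k_{l+1}=\frac{m_l}{2}\,(q_l+\beta_{l+1}k_l),
\qquad\text{so}\qquad
\frac{k_{l+1}}{q_{l+1}}=\frac{k_l}{q_l}+\frac1{\beta_{l+1}} .
$$

The initial values $q_1=\beta_1\|x\|^2$ and $k_1=\|x\|^2$ give the two formulas. Finally, $\mathbb E\|J(x)\|_F^2=o\,k_L$ for $x\ne0$, and $J(0)=0$. $\square$

### B.2 Proof of the privacy bound (1)

The shared records cancel, so

$$
\nabla\mathcal L^{lin}(W;\mathcal D)-\nabla\mathcal L^{lin}(W;\mathcal D')
=\frac1n\big(J(x)^\top r-J(x')^\top r'\big),
\tag{4}
$$

where $r,r'$ are the gradients of the two losses with respect to the network output. If $o=1$, then $|r|\le1$. If $o\ge2$, then $r=p-y$ for a probability vector $p$, and $\|r\|^2\le\|p\|^2+\|y\|^2\le2$. The same holds for $r'$.

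For every $W$, the squared norm of (4) is therefore at most

$$
\frac{2\min\{o,2\}}{n^2}\big(\|J(x)\|_F^2+\|J(x')\|_F^2\big).
$$

By Lemma 4.3 and Assumption 2.2, this has mean at most $8B/n^2$. Theorem 3.1 now gives (1). $\square$

For $o=1$ the same mean is at most $4B/n^2$, which proves Theorem 4.1 in that case.

### B.3 Proof of Theorem 4.1 for several classes

We estimate (4) one coordinate at a time.

**Lemma B.1.** *Let $o\ge2$, and let $(g_j,g'_j)_{j=1}^o$ be i.i.d. centered pairs with variances $s,s'$ and covariance $c$. For fixed one-hot vectors $y,y'$, put*

$$
\Delta=\sup_{p,p'}\big|\langle g,p-y\rangle-\langle g',p'-y'\rangle\big|,
$$

*where $p,p'$ range over probability vectors. Then*

$$
\mathbb E\Delta^2\le2o(s+s')-4\big(1-\tfrac1o\big)\,c\,\mathbf 1\{y=y'\},
\tag{5}
$$

$$
\mathbb E\Delta^2\le\tfrac98\,o\,(\sqrt s+\sqrt{s'})^2 .
\tag{6}
$$

*Proof.* Subtract from $g$ and $g'$ their respective coordinate averages, obtaining $\gamma$ and $\gamma'$. This does not change $\Delta$. Define

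$$
a_+=\max_j\gamma_j-\min_j\gamma'_j,\qquad
a_-=\min_j\gamma_j-\max_j\gamma'_j,\qquad
\zeta=\langle\gamma,y\rangle-\langle\gamma',y'\rangle .
$$

Since $\langle\gamma,p\rangle-\langle\gamma',p'\rangle$ lies in $[a_-,a_+]$, we have $\Delta^2\le(a_+-\zeta)^2+(a_--\zeta)^2$.

By exchangeability, the numbers $\mathbb E[a_\pm\gamma_j]$ do not depend on $j$. Their sum over $j$ is zero, so they vanish. The same is true for $\gamma'$, and hence $\mathbb E[a_\pm\zeta]=0$.

A maximum and a minimum can be chosen at distinct indices, so the triangle inequality in $\mathbb R^2$ gives $(a_+^2+a_-^2)^{1/2}\le\|\gamma\|+\|\gamma'\|$. Also $\mathbb E\|\gamma\|^2=(o-1)s$ and $\mathbb E\|\gamma'\|^2=(o-1)s'$. It follows that

$$
\mathbb E\Delta^2\le(o-1)(\sqrt s+\sqrt{s'})^2+2\,\mathbb E\zeta^2,
$$

where

$$
\mathbb E\zeta^2=\big(1-\tfrac1o\big)(s+s')+2c\big(\tfrac1o-\mathbf 1\{y=y'\}\big).
$$

For (5), use $(\sqrt s+\sqrt{s'})^2\le2(s+s')$, together with $2c\le s+s'$ when $y\ne y'$. For (6), use $\mathbb E\zeta^2\le(1-\frac1o)(\sqrt s+\sqrt{s'})^2$ and $o+1-\frac2o\le\frac98o$. The last inequality is $(o-4)^2\ge0$. $\square$

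*Proof of Theorem 4.1 for $o\ge2$.* For each scalar weight $\theta$, let $g_\theta,g'_\theta\in\mathbb R^o$ be the corresponding columns of $J(x),J(x')$, and define $\Delta_\theta$ as in Lemma B.1. The squared norm of (4) is at most $n^{-2}\sum_\theta\Delta_\theta^2$ for every $W$. By Lemma 4.3, it suffices to prove for each neuron that

$$
\sum_\theta\mathbb E\Delta_\theta^2\le2\sum_\theta\mathbb E\big(\|g_\theta\|^2+\|g'_\theta\|^2\big),
\tag{7}
$$

where the sums run over that neuron's incoming weights.

For an output neuron, $g_\theta$ and $g'_\theta$ each have at most one nonzero entry. The entries of $p-y$ and $p'-y'$ lie in $[-1,1]$, so $\Delta_\theta\le\|g_\theta\|+\|g'_\theta\|$. This gives (7).

Now fix a hidden neuron in layer $l$, with weight vector $w$ and inputs $h=h_{l-1}(x)$ and $h'=h_{l-1}(x')$. We have $g_\theta=W^{(L)}\partial_\theta h_{L-1}(x)$, and similarly for $g'_\theta$. The rows of $W^{(L)}$ are i.i.d. and centered, so Lemma B.1 applies conditionally on the hidden layers. Denote the conditional variances and covariance by $s_\theta,s'_\theta,c_\theta$. The right side of (7) equals $2o\sum_\theta\mathbb E(s_\theta+s'_\theta)$.

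If $y\ne y'$, then (5) gives (7). Suppose that $y=y'$.

*Case 1: $l\ge2$ or $\langle x,x'\rangle\ge0$.* Here $\langle h,h'\rangle\ge0$, because ReLU outputs are nonnegative. By (5), it is enough to show that

$$
\sum_\theta\mathbb Ec_\theta=\mathbb E\big[\langle h,h'\rangle\,\psi(W^{(l)}h)\,\psi(W^{(l)}h')\big]
$$

is nonnegative. In this formula, $\psi(Z)$ is the derivative of the first output with respect to our neuron's pre-activation when layer $l$ has pre-activation vector $Z$.

Condition on every layer except $l$. Then $\psi$ is a fixed bounded function. It is invariant under positive scaling, since scaling changes no gate. We may assume $h,h'\ne0$, and we let $\rho\in[0,1]$ be the cosine of their angle. The pair $(W^{(l)}h/\|h\|,\,W^{(l)}h'/\|h'\|)$ has the law of

$$
(Z,Z')=\big(\sqrt\rho\,U+\sqrt{1-\rho}\,V,\ \sqrt\rho\,U+\sqrt{1-\rho}\,V'\big),
$$

with $U,V,V'$ independent $\mathcal N(0,\beta_lI)$ vectors. In this standard representation, $Z$ and $Z'$ are i.i.d. given $U$. Hence

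$$
\mathbb E[\psi(Z)\psi(Z')]=\mathbb E\big[\mathbb E[\psi(Z)\mid U]^2\big]\ge0 .
$$

*Case 2: $l=1$ and $\langle x,x'\rangle<0$.* Let $A$ be the event that both $\langle w,x\rangle$ and $\langle w,x'\rangle$ are positive. Each is positive with probability $1/2$. The angle between $x$ and $x'$ exceeds $\pi/2$, so $\mathbb P(A)\le1/4$ by rotational invariance.

Condition on $W^{(1)}$. The sign flip of Appendix B.1, applied to the single derivative $\partial_\theta$, shows that each later hidden layer $i$ multiplies the mean of $\|\partial_\theta h_{i-1}(x)\|^2$ by $\beta_im_i/2$. Thus $\mathbb E[s_\theta\mid W^{(1)}]$ is a deterministic multiple of $\mathbf 1\{\langle w,x\rangle>0\}$. It follows that $\mathbb E[\mathbf 1_As_\theta]\le\frac12\mathbb Es_\theta$, and likewise for $s'_\theta$.

Outside $A$, one of $s_\theta,s'_\theta$ vanishes. Therefore (6) gives

$$
\mathbb E\Delta_\theta^2
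\le\tfrac98\,o\,\mathbb E\big[(1+\mathbf 1_A)(s_\theta+s'_\theta)\big]
\le\tfrac{27}{16}\,o\,\mathbb E(s_\theta+s'_\theta).
$$

Since $27/16<2$, this proves (7) and completes the proof. $\square$
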